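\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lup}{\overline{\lambda}}
\newcommand{\llo}{\underline{\lambda}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf Exact Worst-Case Bai--Yin Asymptotics for Sub-Weibull Random Matrices}
\vspace{.5cm}

\begin{quotation}
\noindent{\it Abstract:}
We determine, with leading constants, how far the non-asymptotic Bai--Yin theorem of Zhang and Wei can be improved. Let $\bA$ be an $n\times p$ matrix with independent isotropic rows whose marginals have $\psi_\theta$-norm at most $K$, where $0<\theta<2$ and $K\ge3.3$ are fixed. Let $n\ge p\to\infty$, $\delta\le1/2$ and $\ell=\log(n/\delta)$, and assume $\ell^{1+4/\theta}=o(p)$. The best lower bound for the smallest singular value that holds with probability $1-\delta$ for all such matrices is $(\sqrt n-\sqrt{\nu p})_++o(\sqrt p)$, where $\nu$ is the larger root of $\E\exp|\sqrt\nu g/K|^\theta=1+\nu$ and $g$ is standard normal. The best upper bound for $\|\bA^\top\bA-n\I\|$ has a phase transition. With $\sigma=\sqrt{\nu np}$ and $\rho\sim\theta^{-1}K^2p\,\{2\ell/(2-\theta)\}^{2/\theta-1}$, it is asymptotic to $2\sigma$ if $\rho\le\sigma$ and to $\rho+\sigma^2/\rho$ otherwise. When $n=O(p)$, we find the best upper bound at every confidence level, however small $\delta$ is. Explicit examples with i.i.d.\ rotation-invariant rows attain these bounds asymptotically. As an application, we obtain the exact worst-case sample size for the sample covariance matrix to reach a fixed accuracy.
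\end{quotation}

\section{Introduction}

Many guarantees in high-dimensional statistics depend on the extreme eigenvalues of $\bA^\top\bA$, where the rows $A_1,\dots,A_n\in\R^p$ of $\bA$ are the observations. Suppose that the entries are i.i.d.\ and standardized, with a finite fourth moment, and that $p/n\to y\in(0,1)$. Then the extreme eigenvalues of $\bA^\top\bA/n$ tend to $(1\pm\sqrt y)^2$ \citep{BY93}. The coordinates of an observation are rarely independent, however. A common substitute is to assume only that every one-dimensional marginal has a sub-Weibull tail $2\exp\{-(x/K)^\theta\}$; see \citet{KC22}, and \citet{BK23} for scalar sums.

Under this assumption, \citet[Theorem 4]{ZW21} gave a bound for $\|\bA^\top\bA/n-\I\|$ with explicit constants and an exponential tail. For $\theta<2$ and failure probability $2e^{-t}$, its order is at least
\begin{equation}\label{eq:ZW}
\sqrt{\frac{p+t}{n}}+\frac{(p+t)^{2/\theta}}{n}.
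\end{equation}
Their aim was to make the constants in such inequalities as small as possible. We ask what the best possible bound is under the same hypotheses, including its leading constant.

Earlier results fall into three groups. The first gives rates with unspecified constants. Following \citet{ALPT11} and \citet{GLPT17}, \citet{Tik18} proved for i.i.d.\ rows the bound $C(\max_i\|A_i\|_2^2/n+\sqrt{p/n})$, with probability $1-1/p$, assuming more than four moments of the marginals. The second group gives sharp results under additional hypotheses. \citet{CT18} assume tail bounds for projections of every rank, and \citet{FMPW26} assume concentration of quadratic forms. The inequalities of \citet{BvH24}, which extend those of \citet{BBvH23}, are sharp when each summand is much smaller than the fluctuation of the sum. The sub-Weibull assumption implies none of these conditions.

The third group, and the closest to our question, gives sharp constants over a class defined by marginals alone. \citet{WL27} recently obtained the sharp thresholds $\sqrt n\pm K\sqrt p$ for the singular values when the rows are isotropic and sub-Gaussian, with $K$ their sub-Gaussian norm. We know of no such result for $\theta<2$. In this range the two edges behave differently, and the upper one depends on the confidence level to first order.

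We fix $0<\theta<2$ and $K\ge3.3$, and let $n\ge p\to\infty$. The failure probability is $\delta\le1/2$, and $\ell=\log(n/\delta)$. Our contributions are the following.
\begin{itemize}
\item[(i)] We construct two families of matrices with i.i.d.\ rows which limit every bound that is valid on the class (Theorem \ref{thm:lower}).
\item[(ii)] When $\ell^{1+4/\theta}=o(p)$, we prove that these examples are the worst to first order, among all matrices with independent and not necessarily identically distributed rows (Theorem \ref{thm:main}). The upper edge has a phase transition at $n/p\asymp\ell^{4/\theta-2}$.
\item[(iii)] We prove a non-asymptotic inequality whose heavy-tail term has the optimal constant, up to a factor $1+\eps$. It leads to the best bound for all $\delta\le1/2$ when $n=O(p)$ (Theorem \ref{thm:tail}).
\item[(iv)] For fixed accuracy and confidence, we find the worst-case sample size of the sample covariance matrix. It is an explicit multiple of $p(\log p)^{2/\theta-1}$, whereas \eqref{eq:ZW} requires order $p^{2/\theta}$ (Corollary \ref{cor:size}).
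\end{itemize}

\section{Worst-Case Eigenvalues for Sub-Weibull Rows}

Throughout, $0<\theta<2$, $\alpha=\theta/2$, and $g$ is a standard normal random variable (r.v.). We write $\|\cdot\|$ for the spectral norm, $\preceq$ for the positive semidefinite order, and $a\sim b$ for $a/b\to1$. The proofs for this section are in the Appendix.

\subsection{Properties of isotropic sub-Weibull vectors}

\begin{definition}[The class]
A random vector $X\in\R^p$ is \emph{admissible} if $\E X=0$, $\E XX^\top=\I$ and $\|X\|_{\psi_\theta}\le K$, that is,
\begin{equation}\label{eq:class}
\E\exp|\ip Xu/K|^\theta\le2\qquad\text{for all }u\in S^{p-1}.
\end{equation}
An $n\times p$ matrix is \emph{admissible} if its rows are independent and admissible.
\end{definition}

This is the class in Theorem 4 of \citet{ZW21}. By Markov's inequality and integration, a marginal $Z=\ip Xu$ satisfies
\begin{equation}\label{eq:basic}
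\pr(|Z|>x)\le2e^{-(x/K)^\theta},\qquad \E|Z|^s\le2\Gamma(1+s/\theta)K^s .
\end{equation}
Let $S_p$ be the squared first coordinate of a uniform point of $S^{p-1}$, and put
\[
\Phi_p(x)=\E\exp\{(xS_p/K^2)^\alpha\},\qquad \phi(x)=\E\exp\{(xg^2/K^2)^\alpha\}.
\]
Averaging \eqref{eq:class} over the unit sphere of a subspace gives
\begin{equation}\label{eq:average}
\E\,\Phi_d(\|\Pi X\|_2^2)\le2\qquad\text{for every orthogonal projection $\Pi$ of rank $d$}.
\end{equation}
This is a spherical version of the Gaussian averaging used by \citet{HKZ12}. It leads to the two parameters in our results.

\begin{definition}[Two parameters]\label{def:par}
For $K\ge3.3$, the \emph{bulk parameter} $\nu=\nu(\theta,K)$ is the larger positive root of $\phi(\nu)=1+\nu$. For $K>0$ and $\ell>0$, the \emph{length parameter} is
\[
\rho(p,\ell)=K^2\min_{0<s<1}\frac1s\Big(\ell+\frac p2\log\frac1{1-s}\Big)^{2/\theta}.
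\]
\end{definition}

The first lemma, with \eqref{eq:average}, shows that $\rho(p,\ell)$ is asymptotically the largest squared length that an admissible vector can have with probability $e^{-\ell}$.

\begin{lemma}[Length of a row]\label{lem:rho}
Let $K>0$, $p\ge2$, $\ell>0$, $\rho=\rho(p,\ell)$ and
\[
\rho_0=\frac{K^2p}{\theta}\Big(\frac{2\ell}{2-\theta}\Big)^{2/\theta-1}.
\]
\begin{itemize}
\item[\rm(a)] We have $\max\{\rho_0,K^2\ell^{2/\theta}\}\le\rho\le(3/2)^{2/\theta}K^2(p+\ell)\ell^{2/\theta-1}$, and $\rho\le\rho(p,c\ell)\le c^{2/\theta}\rho$ for $c\ge1$. Moreover, $\rho\sim\rho_0$ as $\ell/p\to0$, and $\rho\sim K^2\ell^{2/\theta}$ as $\ell/p\to\infty$.
\item[\rm(b)] For $c>1$ there is $C_c\ge1$, depending only on $c$, such that $\Phi_p(c^{2/\theta}\rho)\ge e^{c\ell}/C_c$.
\item[\rm(c)] For $0<c<1$ there is $C_c$ such that $\Phi_p(c^{2/\theta}\rho)\le C_ce^{c\ell}$ whenever $p\ge C_c$.
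\end{itemize}
\end{lemma}

The second lemma is what identifies the constant $\nu$. It concerns the matrix $\E[\|X\|_2^2XX^\top]$, which plays the role of the variance of $XX^\top$. All but boundedly many of its eigenvalues are essentially at most $\nu p$, and the others are at most twice as large.

\begin{lemma}[Variance matrix]\label{lem:nu}
Let $K\ge3.3$.
\begin{itemize}
\item[\rm(a)] The equation $\phi(x)=1+x$ has two positive roots. The larger one satisfies $\nu>K^2/4$, and $\phi(x)<1+x$ on $[K^2/4,\nu)$.
\item[\rm(b)] For each $\eps>0$ there is an integer $d=d(\eps,\theta,K)$ with the following property. If $p\ge d$ and $X\in\R^p$ is admissible, then some orthogonal projection $\Pi$ of rank $d$ satisfies
\[
\E[\|X\|_2^2XX^\top]\preceq(1+\eps)\nu p\,(\I+\Pi).
\]
\end{itemize}
\end{lemma}

We now describe the extremal laws, for $K\ge3.3$.

\begin{example}[Zero-inflated Gaussian rows]\label{ex:one}
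Let $X$ have law $N(0,\nu\I)$ with probability $1/\nu$, and let $X=0$ otherwise. Then $X$ is centered and isotropic. The left side of \eqref{eq:class} equals $1+(\phi(\nu)-1)/\nu=2$, so $X$ is admissible.
\end{example}

\begin{example}[A rare long row]\label{ex:two}
Let $n\ge p$, $0<\delta\le1/2$ and $\ell=\log(n/\delta)$. Fix $\eps>0$ with $(1-\eps)\nu>K^2/4$, and put
\[
\nu'=(1-\eps)\nu,\qquad\rho'=(1-\eps)\rho(p,\ell),\qquad\pi_1=\frac{4\delta}n,\qquad\pi_2=\frac{1-\pi_1\rho'/p}{\nu'}.
\]
Let $X$ be uniform on the sphere of radius $\sqrt{\rho'}$ with probability $\pi_1$, have law $N(0,\nu'\I)$ with probability $\pi_2$, and be zero otherwise. As $p\to\infty$ we have $\ell\to\infty$, so Lemma \ref{lem:rho}(a,c) gives $\pi_1\rho'/p\to0$ and $\pi_1\Phi_p(\rho')\to0$. For large $p$, the vector $X$ is therefore well defined, centered and isotropic. It is admissible because, by Lemma \ref{lem:nu}(a), the left side of \eqref{eq:class} is at most
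\[
1+\frac{\phi(\nu')-1}{\nu'}+\pi_1\Phi_p(\rho')<2 .
\]
\end{example}

\subsection{Main results: the best possible bounds}

\begin{definition}[Optimal bounds]
For $0<\delta\le1/2$, let
\begin{align*}
\llo&=\sup\{x:\ \pr(\lambda_{\min}(\bA^\top\bA)<x)\le\delta\ \text{ for all admissible }\bA\},\\
\lup&=\inf\{x:\ \pr(\lambda_{\max}(\bA^\top\bA)>x)\le\delta\ \text{ for all admissible }\bA\},\\
H^*&=\inf\{x:\ \pr(\|\bA^\top\bA/n-\I\|>x)\le\delta\ \text{ for all admissible }\bA\}.
\end{align*}
\end{definition}

Asymptotic statements are made under the following condition.
\begin{itemize}
\item (C): The parameters $0<\theta<2$ and $K\ge3.3$ are fixed and $p\to\infty$. The sequences $n=n_p\ge p$ and $\delta=\delta_p\in(0,1/2]$ are arbitrary.
\end{itemize}
We abbreviate $\ell=\log(n/\delta)$, $\rho=\rho(p,\ell)$, $\sigma=\sqrt{\nu np}$ and
\begin{equation}\label{eq:Delta}
\Delta=\begin{cases}2\sigma,&\rho\le\sigma,\\ \rho+\sigma^2/\rho,&\rho>\sigma.\end{cases}
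\end{equation}

\begin{theorem}[Limits to improvement]\label{thm:lower}
Under {\rm(C)},
\[
\llo\le(\sqrt n-\sqrt{\nu p})_+^2+o(\sigma),\qquad nH^*\ge\lup-n\ge(1-o(1))\Delta .
\]
Both statements are witnessed by i.i.d.\ rows, from Examples \ref{ex:one} and \ref{ex:two} respectively.
\end{theorem}

To show that no admissible matrix is worse, we need an inequality for $\bA^\top\bA$ that loses no constant factor, even when one summand is as large as the fluctuation of the sum. We use the following tool.

\begin{proposition}\label{prop:barrier}
Let $L,t\ge1$, $R>0$, $0<\eta\le1$ and $L^2/R^2\le\eps\le1/4$. Let $B_1,\dots,B_n\in\R^p$ be independent with $\|B_i\|_2\le R$, and suppose that for all $i$ and all $u\in S^{p-1}$,
\[
\E\ip{B_i}u^2\le1,\qquad\E\ip{B_i}u^4\le L^2,\qquad\pr(|\ip{B_i}u|>L)\le e^{-t}.
\]
\begin{itemize}
\item[\rm(a)] If $\eps\eta(z-R^2)\ge LRt$, then with probability at least $1-(p+n+n^2)e^{-t}$,
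\[
\sum_{i=1}^nB_iB_i^\top\preceq(1+4\eps)z\I+(1+\eta)\sum_{i=1}^n\E\frac{zB_iB_i^\top}{z-\|B_i\|_2^2}.
\]
\item[\rm(b)] If $\eps\eta z\ge LRt$, then with probability at least $1-(p+L^2/\eta^2)e^{-t}$,
\[
\sum_{i=1}^nB_iB_i^\top\succeq\sum_{i=1}^n\E\frac{zB_iB_i^\top}{z+\|B_i\|_2^2}-\{(1+6\eps)z+2\eta n\}\I.
\]
\end{itemize}
\end{proposition}

These bounds have the shape of the variational formula of \citet{Leh99}. The proof adds the rows one at a time behind a moving barrier, an idea due to \citet{BSS12} and applied to random rows by \citet{SV13} and \citet{CT18}. Those papers follow the trace of a resolvent. We follow the whole resolvent and cap its eigenvalues after each step, so that only one-dimensional marginals are needed.

\begin{theorem}[Exact worst-case edges]\label{thm:main}
Assume {\rm(C)} and $\ell^{1+4/\theta}=o(p)$. Then
\begin{itemize}
\item[\rm(a)] $\llo=(\sqrt n-\sqrt{\nu p})_+^2+o(\sigma)$, or equivalently $\sqrt{\llo}=(\sqrt n-\sqrt{\nu p})_++o(\sqrt p)$;
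\item[\rm(b)] $\lup-n\sim nH^*\sim\Delta$, where $\rho$ in \eqref{eq:Delta} may be replaced by
$\rho_0=\frac{K^2p}{\theta}\big(\frac{2\ell}{2-\theta}\big)^{2/\theta-1}$.
\end{itemize}
\end{theorem}

\begin{remark}
The transition $\rho=\sigma$ occurs at
\[
\frac np\sim\frac{K^4}{\nu\theta^2}\Big(\frac{2\ell}{2-\theta}\Big)^{4/\theta-2}.
\]
For larger $n/p$, the worst-case singular values are $\sqrt n\pm(1+o(1))\sqrt{\nu p}$, as for a Gaussian matrix with $\nu p$ columns. For smaller $n/p$, one row creates an outlier. The expression $\rho+\sigma^2/\rho$ is familiar from rank-one perturbations; see \citet{BBP05} and \citet{BN11}. Theorem \ref{thm:main} shows that it also bounds every admissible matrix, whatever the dependence within its rows.
\end{remark}

\begin{remark}
For $\theta=1$, the equation for $\nu$ reads $2e^{\nu/(2K^2)}\pr(g\le\sqrt\nu/K)=1+\nu$, and $\rho_0=2K^2p\ell$. For example, $K=4$ gives $\nu\approx135$. For general $\theta$, Laplace's method gives $\log\E e^{b|g|^\theta}\sim\frac{2-\theta}{2\theta}(\theta b)^{2/(2-\theta)}$ as $b\to\infty$. Hence
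\[
\nu\sim\frac{K^2}{\theta}\Big(\frac{4\log K}{2-\theta}\Big)^{2/\theta-1}\qquad\text{as }K\to\infty .
\]
\end{remark}

The next result covers arbitrarily small failure probabilities. Here the full formula for $\rho$ in Definition \ref{def:par} is needed.

\begin{theorem}[All confidence levels]\label{thm:tail}
\mbox{}
\begin{itemize}
\item[\rm(a)] Let $0<\theta<2$, $K>0$ and $\eps>0$. There is $C=C(\eps,\theta,K)$ such that for all $n,p\ge2$, all $t\ge1$ and every admissible $\bA$, with probability at least $1-e^{-t}$,
\[
\|\bA^\top\bA-n\I\|\le(1+\eps)\rho(p,t)+C\sqrt{n(p+t)}+C(p+t)(\log n)^{2/\theta}.
\]
\item[\rm(b)] Assume {\rm(C)}, $\log n=p^{o(1)}$ and $n=o\big((p+\ell)\ell^{4/\theta-2}\big)$. Then
\[
\lup-n\sim nH^*\sim K^2\min_{0<s<1}\frac1s\Big(\log\frac n\delta+\frac p2\log\frac1{1-s}\Big)^{2/\theta}.
\]
In particular, under {\rm(C)} with $n=O(p)$, this holds uniformly in $\delta\in(0,1/2]$.
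\end{itemize}
\end{theorem}

\section{Statistical Applications}

\subsection{The Bai--Yin regime}

\begin{corollary}\label{cor:BY}
Assume {\rm(C)}, with $\delta$ fixed and $p/n\to y\in(0,1]$. Then
\[
\frac{\llo}n\to(1-\sqrt{\nu y})_+^2,\qquad
\frac{\lup}n\sim H^*\sim\frac{yK^2}{\theta}\Big(\frac{2\log n}{2-\theta}\Big)^{2/\theta-1}.
\]
\end{corollary}

This follows from Theorem \ref{thm:main}, since $\ell\sim\log n$ and $\sigma=O(n)=o(\rho)$. In this regime \eqref{eq:ZW} has order $n^{2/\theta-1}$. It can thus be improved to order $(\log n)^{2/\theta-1}$ and no further. In particular, the sub-Weibull assumption alone does not give a bounded upper edge.

The lower edge remains finite. Consider a linear model with design $\bA$ and independent noise of covariance $\I$. Given $\bA$, the least squares estimator has covariance $(\bA^\top\bA)^{-1}$. By Corollary \ref{cor:BY}, the best bound on $n\|(\bA^\top\bA)^{-1}\|$ over the class tends to $(1-\sqrt{\nu y})^{-2}$ if $\nu y<1$, and to infinity otherwise. So $\nu$ observations per parameter is the sharp threshold for uniform stability of least squares.

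\begin{remark}
The bound printed in Theorem 4 of \citet{ZW21} is proportional to $K$. Taking $n=p$ and $\ell/p\to\infty$ in Theorem \ref{thm:tail}(b) gives $nH^*\sim K^2\ell^{2/\theta}$. Hence that factor must be read as $K^2$, the $\psi_{\theta/2}$-norm bound for a squared marginal.
\end{remark}

\subsection{Sample size for covariance estimation}

Let the observations be independent and centered, with a common nonsingular covariance $\Sigma$. Suppose that they become admissible after multiplication by $\Sigma^{-1/2}$. Then $H^*$ is the best guarantee for the relative error $\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-\I\|$ of the uncentered sample covariance matrix $\widehat\Sigma$.

\begin{corollary}\label{cor:size}
Assume {\rm(C)} with $\delta$ fixed. Fix an accuracy $\tau>0$ and put
\[
n^*=\frac{K^2p}{\theta\tau}\Big(\frac{2\log p}{2-\theta}\Big)^{2/\theta-1}.
\]
If $n/n^*\to c\in(0,\infty)$, then $H^*\to\tau/c$. Thus, for large $p$, accuracy $\tau$ is guaranteed with probability $1-\delta$ if $c>1$, and is not guaranteed if $c<1$.
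\end{corollary}

Indeed, here $\ell\sim\log p$, $\rho\sim\tau n^*$ and $\sigma=o(\rho)$, so Theorem \ref{thm:main}(b) applies. For sub-exponential marginals, $n^*=2K^2\tau^{-1}p\log p$.

\section{Conclusions}

For $0<\theta<2$ and $K\ge3.3$, and in the ranges of Theorems \ref{thm:main} and \ref{thm:tail}(b), the worst sub-Weibull matrix is to first order a zero-inflated Gaussian matrix with a rare long row. The two parameters $\nu$ and $\rho$ then determine the optimal bounds.

We do not settle all cases. The restriction $K\ge3.3$ comes from Lemma \ref{lem:nu}, and we do not know the smallest $K$ for which the formulas hold. We have not determined the leading constant of $H^*$ outside the ranges of the two theorems. This leaves open, for example, the case where $\log(1/\delta)$ is of order $p$ and $n$ is so large that the term $\sqrt{n(p+\ell)}$ matters.

\section{Appendix}

We use two known results. Below, $\E_{k-1}$ and $\pr_{k-1}$ denote conditioning on the past up to time $k-1$.

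\begin{lemma}[\citealp{Tro11}]\label{lem:mart}
Let $W_1,\dots,W_n$ be adapted, bounded, positive semidefinite $d\times d$ matrices, and let $t>0$. Each of the following holds, simultaneously for all $k\le n$, with probability at least $1-de^{-t}$.
\begin{itemize}
\item[\rm(a)] If $\|W_j\|\le\beta$ for all $j$ and $0<\eta\le1$, then $\sum_{j\le k}\{W_j-(1+\eta)\E_{j-1}W_j\}\preceq(\beta t/\eta)\I$.
\item[\rm(b)] For fixed $\lambda>0$, $\sum_{j\le k}\{\E_{j-1}W_j-W_j-\frac\lambda2\E_{j-1}W_j^2\}\preceq(t/\lambda)\I$.
\end{itemize}
\end{lemma}

Tropp shows that $\operatorname{tr}\exp\sum_{j\le k}(Y_j-\log\E_{j-1}e^{Y_j})$ is a supermartingale starting from $d$, for adapted bounded symmetric $Y_j$. The form above follows from the maximal inequality and $\log\E_{j-1}e^{Y_j}\preceq\E_{j-1}e^{Y_j}-\I$. For (a), take $Y_j=\eta W_j/\beta$ and use $e^y-1\le(1+\eta)y$ on $[0,\eta]$. For (b), take $Y_j=-\lambda W_j$ and use $e^{-y}-1\le-y+y^2/2$ for $y\ge0$.

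\begin{lemma}[Householder reduction, as in \citealp{Sil85}]\label{lem:bidiag}
Let $\mathbf G$ be an $N\times p$ matrix of independent standard normal entries, and let $k<\min(N,p)$. There are random orthogonal matrices $U,Q$ with $Qe_1=e_1$ such that the first $k$ columns of $U\mathbf GQ$ vanish except at the positions $(j,j)$, $j\le k$, and $(j,j+1)$, $j<k$. The entries $a_j$ and $b_j$ at these positions have laws $\chi_{N-j+1}$ and $\chi_{p-j}$, respectively.
\end{lemma}

Thus, for $v$ supported on the first $k$ coordinates,
\begin{equation}\label{eq:bidiag}
\|\mathbf GQv\|_2^2=\sum_{j<k}(a_jv_j+b_jv_{j+1})^2+a_k^2v_k^2 .
\end{equation}
For fixed $k$ we have $a_j=\sqrt N+O_P(1)$ and $b_j=\sqrt p+O_P(1)$.

\subsection{}
\begin{proof}[Proof of Lemma \ref{lem:rho}]
Put $J(s)=-\frac p2\log(1-s)$. By the definition of $\rho$,
\begin{equation}\label{eq:dual}
(\rho s/K^2)^\alpha\le\ell+J(s)\quad(0<s<1),\qquad\text{with equality at a minimizer }s^*.
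\end{equation}

(a) We have $J(s)\ge ps/2$. The minimum of $K^2(\ell+ps/2)^{1/\alpha}/s$ over $s>0$ equals $\rho_0$, and is attained at $s_0=2\alpha\ell/\{(1-\alpha)p\}$. Thus $\rho\ge\rho_0$. If $\ell/p\to0$, then $J(s_0)\sim ps_0/2$, so $\rho\sim\rho_0$. Clearly $\rho\ge K^2\ell^{1/\alpha}$, and a fixed $s$ close to $1$ gives asymptotic equality as $\ell/p\to\infty$. For the upper bound, take $s=\ell/(p+\ell)$, for which $J(s)\le\ell/2$. The comparison with $\rho(p,c\ell)$ follows from $\ell+J\le c\ell+J\le c(\ell+J)$.

(b) The law of $S_p$ is $\mathrm{Beta}(\frac12,\frac{p-1}2)$, and $\mathrm B_p:=\mathrm B(\frac12,\frac{p-1}2)\sim\sqrt{2\pi/p}$. The density of $J(S_p)$ at $w>0$ is
\[
\frac{2}{p\,\mathrm B_p}(1-e^{-2w/p})^{-1/2}e^{-w(p-1)/p}\ge\frac{\sqrt{2/p}}{\mathrm B_p}\,w^{-1/2}e^{-w}.
\]
Integrating over $[w,w+1]$ gives $\pr(J(S_p)\ge w)\ge e^{-cw}/C_c$ for all $w\ge0$ and $p\ge2$. By \eqref{eq:dual},
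\[
\Phi_p(c^{1/\alpha}\rho)\ge\pr(S_p\ge s^*)\,e^{c\ell+cJ(s^*)}\ge e^{c\ell}/C_c .
\]

(c) By \eqref{eq:dual}, $\Phi_p(c^{1/\alpha}\rho)\le e^{c\ell}\,\E(1-S_p)^{-cp/2}$. For large $p$ the last expectation is $\mathrm B(\frac12,\frac{(1-c)p-1}2)/\mathrm B_p$, which tends to $(1-c)^{-1/2}$.
\end{proof}

\subsection{}
\begin{proof}[Proof of Lemma \ref{lem:nu}]
(a) We have $\phi(x)-1=\sum_{k\ge1}c_kx^{k\alpha}$ with $c_k=\E|g|^{k\theta}/(k!K^{k\theta})>0$. Hence $h(x)=(\phi(x)-1)/x$ is a strictly convex function of $\log x$, and it tends to infinity at $0$ and at $\infty$. Since $x^\alpha\le1-\alpha+\alpha x$,
\[
\phi(K^2/4)\le e^{1-\alpha}(\E e^{g^2/4})^\alpha\le e<1+K^2/4 .
\]
So $h(K^2/4)<1$, which proves (a).

(b) \emph{Step 1: the logarithmic slope of $\phi$ at $\nu$ exceeds $3$.}
For $b>0$, let $m=\E e^{b|g|^\theta}$, and let $\mu$ be the law with density $e^{b|x|^\theta}/m$ with respect to $N(0,1)$. Put
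\[
j=b\int|x|^\theta d\mu=b\,\frac{d\log m}{db},\qquad r=\alpha j .
\]
Since $\log m$ is convex and increasing, $r$ increases continuously from $0$ to $\infty$ with $b$. Gaussian integration by parts gives $\int x^2d\mu=1+\theta j=1+2r$. We obtain
\begin{equation}\label{eq:tilt}
j\le b(1+2r)^\alpha,\qquad m\le\sqrt{1+2r}\;e^{j-r}.
\end{equation}
The first inequality is Jensen's. For the second, the relative entropy of $\mu$ with respect to $N(0,1)$ is $j-\log m$. Among laws with second moment $1+2r$, the relative entropy is smallest for $N(0,1+2r)$, where it equals $r-\frac12\log(1+2r)$.

First choose $b$ so that $r=3$, and put $x_0=K^2b^{1/\alpha}$. Then $\phi(x_0)=m$ and $1/\alpha=j/3$. By \eqref{eq:tilt},
\[
K^2h(x_0)<m\,b^{-1/\alpha}\le7^{3/2}e^{-3}e^{j}j^{-j/3}\le7^{3/2}e^{-3+e^2/3}<10.83<K^2 ,
\]
because $e^jj^{-j/3}$ is largest at $j=e^2$. Hence $\nu>x_0$. From now on take $b=(\nu/K^2)^\alpha$. Then $m=1+\nu$ and $j>r=\nu\phi'(\nu)/\phi(\nu)>3$.

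\emph{Step 2: one marginal.}
The function $w^j/(e^w-1)$ increases on $(0,2]$, since $we^w/(e^w-1)\le w+1<j$ there. Consequently
\[
w^j\le(1-e^{-2})^{-1}(j/e)^j(e^w-1)\le1.16\,(j/e)^j(e^w-1)\qquad(w\ge0).
\]
Apply this to $w=|Z/K|^\theta$, where $Z=\ip Xu$ and $u\in S^{p-1}$. Using \eqref{eq:class}, the identity $K^{2r}=\nu^rb^{-j}$ and \eqref{eq:tilt}, we get
\[
\E|Z|^{2r}\le1.16\,\nu^r(j/b)^je^{-j}\le1.16\,(1+2r)^{r+1/2}e^{-r}\nu^{r-1}\le(2^r\nu)^{r-1}.
\]
For the last inequality, note that at $r=3$ we have $1.16\cdot7^{7/2}e^{-3}<53<2^6$. For $r\ge3$, the logarithmic derivative $\log(1+2r)$ of $(1+2r)^{r+1/2}e^{-r}$ is below the logarithmic derivative $(2r-1)\log2$ of $2^{r(r-1)}$.

Since $\E Z^2=1$, the measure $Z^2d\pr$ is a probability. Under it, the $L^{1/(r-1)}$ mean of $Z^2$ is at most its $L^{r-1}$ mean, which is at most $2^r\nu$. Therefore
\begin{equation}\label{eq:Z}
\big(\E|Z|^{2r/(r-1)}\big)^{(r-1)/r}\le2\nu^{1/r}.
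\end{equation}

\emph{Step 3: projections of large rank.}
Let $\phi_d(x)=\Phi_d(d\cdot x)$. Its coefficient of $x^{k\alpha}$ is $c_k/\E(\chi_d^2/d)^{k\alpha}$, because $g^2$ has the law of $S_d\chi_d^2$ with independent factors. This coefficient tends to $c_k$ as $d\to\infty$, and is at most $c_k$ when $k\alpha\ge1$. By dominated convergence,
\[
\phi_d(\nu)-1\to\nu,\qquad r_d:=\frac{\nu\phi_d'(\nu)}{\phi_d(\nu)-1}\to\frac{\nu\phi'(\nu)}{\phi(\nu)-1}>r .
\]
The function $\log(\phi_d(x)-1)$ is convex in $\log x$, so
\[
\phi_d(x)-1\ge(\phi_d(\nu)-1)(x/\nu)^{r_d}\qquad(x\ge0).
\]
For a projection $\Pi$ of rank $d$, put $T_\Pi=\|\Pi X\|_2^2/d$, so that $\E T_\Pi=1$. By \eqref{eq:average}, there is $d_0(\eps,\theta,K)$ such that for $d\ge d_0$ we have $r_d\ge r$ and
\[
\E T_\Pi^{r_d}\le\frac{\nu^{r_d}}{\phi_d(\nu)-1}\le\{(1+\eps)\nu\}^{r_d-1}.
\]
Comparing means under the probability $T_\Pi d\pr$ gives
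\begin{equation}\label{eq:T}
\E T_\Pi^s\le\{(1+\eps)\nu\}^{s-1}\qquad(1\le s\le r,\ d\ge d_0).
\end{equation}

\emph{Step 4: eigenvalues.}
Let $d=d_0\le p$, $T=\|X\|_2^2/p$ and $V=\E[TXX^\top]$. By H\"older's inequality, \eqref{eq:Z} and \eqref{eq:T},
\[
u^\top Vu=\E[TZ^2]\le\{(1+\eps)\nu\}^{1-1/r}\cdot2\nu^{1/r}\le2(1+\eps)\nu .
\]
Let $\Pi$ project onto eigenvectors for the $d$ largest eigenvalues of $V$. The $d$-th largest eigenvalue is at most
\[
d^{-1}\operatorname{tr}(\Pi V)=\E[TT_\Pi]\le(\E T^2\,\E T_\Pi^2)^{1/2}\le(1+\eps)\nu .
\]
The two bounds give $V\preceq(1+\eps)\nu(\I+\Pi)$.
\end{proof}

\subsection{}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix an integer $k\ge2$.

\emph{Smallest eigenvalue.} Take i.i.d.\ rows from Example \ref{ex:one}. The number $N$ of Gaussian rows satisfies $\sqrt{\nu N}=\sqrt n+O_P(1)$. If $N<p$, then $\lambda_{\min}(\bA^\top\bA)=0$. Otherwise, \eqref{eq:bidiag} with $v_j=(-1)^j/\sqrt k$ gives
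\[
\nu^{-1}\lambda_{\min}(\bA^\top\bA)\le(1-1/k)(\sqrt N-\sqrt p)^2+N/k+O_P(\sqrt n).
\]
In both cases,
\[
\lambda_{\min}(\bA^\top\bA)\le(\sqrt n-\sqrt{\nu p})_+^2+2\sigma/k+O_P(\sqrt n).
\]
Since $\sqrt n=o(\sigma)$, $\delta\le1/2$ and $k$ is arbitrary, the first claim follows.

\emph{Largest eigenvalue.} Take i.i.d.\ rows from Example \ref{ex:two}. At least one row comes from the spherical component with probability at least $1-e^{-4\delta}\ge1.7\delta$. Condition on the index of the first such row. The number of Gaussian rows then stochastically dominates a $\mathrm{Binomial}(n-1,\pi_2)$ variable. With conditional probability tending to one, uniformly in that index, it is at least
\[
N=\lfloor(n-1)\pi_2-p^{1/4}\sqrt n\rfloor .
\]
We have $\pi_1\rho'/p\to0$ and $n\pi_1\rho'/p\le2\rho/p$. Hence $\nu'N\sim n$ and $\nu'N=n-o(\Delta)$.

Keep the first spherical row and the first $N$ Gaussian rows. Deleting the other rows cannot increase $\lambda_{\max}$. Given the components from which the rows are drawn, the retained rows are independent and rotation invariant. We may thus replace $\bA^\top\bA$ by $\nu'\mathbf G^\top\mathbf G+\rho'e_1e_1^\top$, with $\mathbf G$ as in Lemma \ref{lem:bidiag}. There,
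\[
\nu'a_j^2=n-o_P(\Delta),\qquad\nu'a_jb_j=(1+o_P(1))\sqrt{1-\eps}\,\sigma .
\]
Let $\zeta=\min(1,\sigma/\rho)$ and $v=(1,\zeta,\dots,\zeta^{k-1},0,\dots,0)^\top$. Then
\[
\frac1{\|v\|_2^2}\ge1-\zeta^2,\qquad\frac{\sum_{j<k}v_jv_{j+1}}{\|v\|_2^2}\ge\Big(1-\frac1k\Big)\zeta .
\]
By \eqref{eq:bidiag} and $Qe_1=e_1$, the Rayleigh quotient at $Qv$ is at least
\[
n+(1-\eps)(1-1/k)\{\rho(1-\zeta^2)+2\sigma\zeta\}-o_P(\Delta).
\]
The expression in braces equals $\Delta$. For large $p$, the event $\lambda_{\max}(\bA^\top\bA)>n+(1-2\eps-1/k)\Delta$ therefore has probability greater than $\delta$. Let $\eps\downarrow0$ and $k\to\infty$. Finally, $nH^*\ge\lup-n$ by definition.
\end{proof}

\subsection{}
\begin{proof}[Proof of Proposition \ref{prop:barrier}]
Put $x_k=B_k/\sqrt z$ and $\Lambda=R/L\ge2$. In each part we construct positive definite matrices
\[
G_{k-1}\longrightarrow F_k\longrightarrow\widetilde G_k\longrightarrow G_k ,
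\]
where $G_{k-1}$ and $F_k$ are functions of $x_1,\dots,x_{k-1}$. The last step always caps the eigenvalues at $\Lambda$:
\[
C_k=(\widetilde G_k-\Lambda\I)_+,\qquad G_k=\widetilde G_k-C_k\preceq\Lambda\I .
\]
Since $1/\Lambda-1/s\le(s-\Lambda)/\Lambda^2$ for $s\ge\Lambda$, we have $G_k^{-1}-\widetilde G_k^{-1}\preceq\Lambda^{-2}C_k$. As $\Lambda^{-2}\le\eps$, it follows that
\begin{equation}\label{eq:cap}
\sum_{k\le n}C_k\preceq(1+\eps\Lambda^2)\I\quad\Longrightarrow\quad\sum_{k\le n}(G_k^{-1}-\widetilde G_k^{-1})\preceq2\eps\I .
\end{equation}
For positive definite $F$ and $G$, expanding $(G-F)G^{-1}(G-F)\succeq0$ gives
\begin{equation}\label{eq:tangent}
F-G\preceq F(G^{-1}-F^{-1})F .
\end{equation}

(a) \emph{Construction.} Let $\omega=z-R^2$ and $G_0=(1-\eps)\I$. Define
\[
D_k=(1+\eta)\,\E\frac{x_kx_k^\top}{1-\|x_k\|_2^2},\qquad F_k=(G_{k-1}^{-1}+D_k)^{-1},\qquad
\mathcal E_k=\{x_k^\top G_{k-1}x_k\le\|x_k\|_2^2\}.
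\]
We have $F_k\preceq G_{k-1}$, so $x_k^\top F_kx_k\le\|x_k\|_2^2<1$ on $\mathcal E_k$. By the Sherman--Morrison formula,
\[
\widetilde G_k:=(F_k^{-1}-\one_{\mathcal E_k}x_kx_k^\top)^{-1}=F_k+W_k,\qquad
W_k=\one_{\mathcal E_k}\frac{F_kx_kx_k^\top F_k}{1-x_k^\top F_kx_k}\succeq0 .
\]
By \eqref{eq:tangent}, $F_k-G_{k-1}\preceq-F_kD_kF_k\preceq-(1+\eta)\E_{k-1}W_k$. Summing over the steps,
\begin{equation}\label{eq:upsum}
G_k+\sum_{j\le k}C_j\preceq(1-\eps)\I+\sum_{j\le k}\{W_j-(1+\eta)\E_{j-1}W_j\}.
\end{equation}

\emph{The amount removed by capping.} On $\mathcal E_j$ we have $\|F_jx_j\|_2^2\le\Lambda x_j^\top F_jx_j\le\Lambda R^2/z$. Hence $\|W_j\|\le\beta:=\Lambda R^2/\omega$, and $\beta t/\eta\le\eps\Lambda^2$ by hypothesis. By \eqref{eq:upsum} and Lemma \ref{lem:mart}(a), the premise of \eqref{eq:cap} holds with probability at least $1-pe^{-t}$.

\emph{The events $\mathcal E_k$.} Fix $u\in S^{p-1}$. The vector $F_ju$ is independent of $B_j$, so the event $\mathcal S_j=\{|\ip{B_j}{F_ju}|\le L\|F_ju\|_2\}$ fails with probability at most $e^{-t}$. Put
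\[
w_j=u^\top W_ju\;\one_{\mathcal S_j}\one\{u^\top G_{j-1}u\le1\}.
\]
If $u^\top G_{j-1}u\le1$, then $\|F_ju\|_2^2\le\Lambda$. Thus $0\le w_j\le L^2\Lambda/\omega\le\eps\eta/t$, and also $\E_{j-1}w_j\le u^\top(\E_{j-1}W_j)u$. By Lemma \ref{lem:mart}(a) with $d=1$, outside an event of probability at most $(n+1)e^{-t}$, all $\mathcal S_j$ occur and
\[
\sum_{j\le k}\{w_j-(1+\eta)\E_{j-1}w_j\}\le\eps\qquad\text{for all }k .
\]
Induction in \eqref{eq:upsum} then gives $u^\top G_ku\le1$ for all $k$. Since $x_k$ is independent of $G_{k-1}$, conditioning on $x_k$ yields $\pr(\mathcal E_k^c)\le(n+1)e^{-t}$.

\emph{Conclusion.} With the stated probability, all $\mathcal E_k$ occur and \eqref{eq:cap} applies. Then
\[
0\preceq G_n^{-1}\preceq\frac{\I}{1-\eps}+\sum_kD_k-\sum_kx_kx_k^\top+2\eps\I .
\]
Multiplying by $z$ proves (a).

\medskip
(b) \emph{Construction.} Let $G_0=(1-2\eps)\I$, and define
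\[
\mathcal E_k=\{x_k^\top G_{k-1}x_k\le(1-\eps)\|x_k\|_2^2\},\qquad
D_k=\E_{k-1}\frac{\one_{\mathcal E_k}x_kx_k^\top}{1+\|x_k\|_2^2}-\frac\eta z\I .
\]
The hypothesis implies $\Lambda/z\le\eps$, so $D_k\preceq\I/z\preceq\eps G_{k-1}^{-1}$. Hence
\[
F_k:=(G_{k-1}^{-1}-D_k)^{-1}\preceq(1-\eps)^{-1}G_{k-1}\preceq2\Lambda\I
\]
is positive definite, and $x_k^\top F_kx_k\le\|x_k\|_2^2$ on $\mathcal E_k$. By the Sherman--Morrison formula,
\[
\widetilde G_k:=(F_k^{-1}+x_kx_k^\top)^{-1}\preceq F_k-W_k,\qquad W_k=\one_{\mathcal E_k}\frac{F_kx_kx_k^\top F_k}{1+\|x_k\|_2^2}.
\]
By \eqref{eq:tangent}, $F_k-G_{k-1}\preceq F_kD_kF_k=\E_{k-1}W_k-(\eta/z)F_k^2$. Therefore
\begin{equation}\label{eq:lowsum}
G_k+\sum_{j\le k}C_j\preceq(1-2\eps)\I+\sum_{j\le k}\Big\{\E_{j-1}W_j-W_j-\frac\eta zF_j^2\Big\}.
\end{equation}

\emph{The amount removed by capping.} We have $\|W_j\|\le2\Lambda R^2/z$ and $\E_{j-1}W_j\preceq F_j^2/z$, so $\E_{j-1}W_j^2\preceq2\Lambda R^2F_j^2/z^2$. Apply Lemma \ref{lem:mart}(b) with $\lambda=\eta z/(\Lambda R^2)$, for which $t/\lambda\le\eps\Lambda^2$. By \eqref{eq:lowsum}, the premise of \eqref{eq:cap} holds with probability at least $1-pe^{-t}$.

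\emph{The events $\mathcal E_k$.} Fix $u\in S^{p-1}$ and put $w_j=u^\top W_ju\,\one\{u^\top G_{j-1}u\le1-\eps\}$. The indicator is determined by the past, and $\|F_ju\|_2^2\le2\Lambda$ when it equals one. The fourth moment assumption gives
\[
\E_{j-1}w_j^2\le2\Lambda L^2\|F_ju\|_2^2/z^2=2LR\,\|F_ju\|_2^2/z^2 .
\]
Apply Lemma \ref{lem:mart}(b) with $d=1$ and $\lambda=\eta z/(LR)$, for which $t/\lambda\le\eps$. By induction in \eqref{eq:lowsum}, with probability at least $1-e^{-t}$ we have $u^\top G_ku\le1-\eps$ for all $k$. As in (a), this yields $\pr(\mathcal E_k^c)\le e^{-t}$.

Let $\Xi=\sum_k\E_{k-1}[\one_{\mathcal E_k^c}B_kB_k^\top]$. By the Cauchy--Schwarz inequality, $\|\Xi\|\le L\sum_k\pr_{k-1}(\mathcal E_k^c)^{1/2}$. Hence $\E\|\Xi\|^2\le L^2n^2e^{-t}$, and $\pr(\|\Xi\|>\eta n)\le L^2\eta^{-2}e^{-t}$.

\emph{Conclusion.} With the stated probability, $\|\Xi\|\le\eta n$ and
\[
0\preceq G_n^{-1}\preceq\frac{\I}{1-2\eps}-\sum_kD_k+\sum_kx_kx_k^\top+2\eps\I .
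\]
Moreover, $(1-2\eps)^{-1}\le1+4\eps$ and
\[
z\sum_kD_k\succeq\sum_k\E\frac{zB_kB_k^\top}{z+\|B_k\|_2^2}-\Xi-\eta n\I .
\]
Together these prove (b).
\end{proof}

\subsection{}
\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:lower}, it remains to prove bounds that hold for every admissible $\bA$. Fix $0<\eps\le1/4$. Below, $C$ denotes absolute constants. The $o(\cdot)$ and $O(\cdot)$ terms may depend on $\eps,\theta,K$, but they are uniform in $\bA$. Since $\ell\to\infty$ and $\ell=o(p)$, we have $\rho\sim\rho_0$ and $p=o(\rho)$.

\emph{Step 1: a change of metric.}
Let $X$ be a uniformly chosen row of $\bA$. It is admissible, so we may take $d$ and $\Pi$ from Lemma \ref{lem:nu}(b). We give extra weight to the range of $\Pi$ by setting
\[
M=\I+(\eps^{-1}-1)\Pi,\qquad M^{-1}=\I-\Pi+\eps\Pi,\qquad q(x)=x^\top Mx .
\]
Put $a=(1+2\eps)\nu p$. By \eqref{eq:basic} and H\"older's inequality, $\E[\|\Pi X\|_2^2\ip Xu^2]=O(1)$ and $\E[\|X\|_2^4\ip Xu^2]=O(p^2)$, uniformly over unit vectors $u$. For large $p$ we therefore have
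\begin{equation}\label{eq:q}
\E[q(X)XX^\top]\preceq a(\I+\Pi),\qquad\|\E[q(X)^2XX^\top]\|=O(p^2).
\end{equation}

Let $t=4\ell$ and $L=K(t+1)^{1/\theta}$, so that $L^2=o(\rho)$. By \eqref{eq:average}, Markov's inequality and Lemma \ref{lem:rho}(b),
\[
\pr\{\|A_i\|_2^2>(1+\eps/2)\rho\}=o(e^{-\ell}).
\]
By \eqref{eq:basic}, $\pr(\|\Pi A_i\|_2^2>dL^2)\le de^{-t}$. Write $\iota(x)=\one\{q(x)\le(1+\eps)\rho\}$. For large $p$,
\begin{equation}\label{eq:trunc}
\pr(\iota(A_i)=0)\le\frac{\delta}{2n}\qquad(1\le i\le n).
\end{equation}

Since $\eps M\preceq\I$, the vectors $B_i=\sqrt\eps\,M^{1/2}A_i\,\iota(A_i)$ satisfy the standing assumptions of Proposition \ref{prop:barrier} for large $p$, with $R^2=\eps(1+\eps)\rho$. By our assumption on $\ell$,
\begin{equation}\label{eq:small}
LRt=O(\sqrt p\;\ell^{2/\theta+1/2})=o(p).
\end{equation}
In the next two steps we apply the proposition with $\eps z$ in place of $z$, and multiply the result on both sides by $(\eps M)^{-1/2}$.

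\emph{Step 2: the upper edge.}
Let $z_0=\max(\rho,\sigma)$, so that $\Delta=z_0+\sigma^2/z_0$. Take
\[
z=(1+2\eps)z_0,\qquad\eta=\eps\min(1,z_0/n).
\]
Then $z-(1+\eps)\rho\ge\eps z_0$ and $\eta z_0\ge\eps p$. By \eqref{eq:small}, Proposition \ref{prop:barrier}(a) applies for large $p$. With \eqref{eq:trunc}, it shows that outside an event of probability at most $\delta/2+3n^2e^{-t}$,
\[
\bA^\top\bA\preceq(1+4\eps)zM^{-1}+(1+\eta)\,n\,\E\frac{z\,\iota(X)XX^\top}{z-q(X)} .
\]
For $0\le q\le(1+\eps)\rho$,
\[
\frac z{z-q}=1+\frac qz+\frac{q^2}{z(z-q)}\le1+\frac q{z_0}+\frac{q^2}{\eps z_0^2}.
\]
Now use \eqref{eq:q}, together with $\eta n\le\eps z_0$, $\sigma^2/z_0\le z_0$ and $np^2/z_0^2\le p=o(z_0)$. For large $p$ we obtain
\begin{equation}\label{eq:upper}
\bA^\top\bA-n\I\preceq z_0(\I-\Pi)+\frac{\sigma^2}{z_0}(\I+\Pi)+C\eps z_0\I\preceq(1+C\eps)\Delta\,\I .
\end{equation}
The last inequality holds because the coefficient of $\Pi$ is $\sigma^2/z_0-z_0\le0$. This is where we need the exceptional eigenvalues in Lemma \ref{lem:nu} to exceed the bound for the others by a factor of at most two.

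\emph{Step 3: the lower edge.}
We show that, outside an event of probability at most $2ne^{-t}$,
\begin{equation}\label{eq:lower}
\lambda_{\min}(\bA^\top\bA)\ge(\sqrt n-\sqrt{\nu p})_+^2-C\eps\sigma .
\end{equation}
If $n<(1+\eps)^2a$, the right side is negative for a suitable $C$, and there is nothing to prove. Otherwise take
\[
z=\sqrt{an}-a\ge\frac{\eps}{1+\eps}\sqrt{an},\qquad\eta=\eps\sqrt{p/n}.
\]
Then $\eta z\ge\eps^2p/2$, and $L^2/\eta^2\le n$ for large $p$. By \eqref{eq:small}, Proposition \ref{prop:barrier}(b) applies. Removing $\iota(X)$ from the resulting expectation costs at most $nL\,\pr(\iota(X)=0)^{1/2}\le L\sqrt n=o(\sigma)$ in norm. Hence, with the required probability,
\[
\bA^\top\bA\succeq n\,\E\frac{zXX^\top}{z+q(X)}-z(\I-\Pi)-C\eps\sigma\I .
\]
Let $u\in S^{p-1}$ and $w=\|\Pi u\|_2^2$. Apply Jensen's inequality under the probability $\ip Xu^2d\pr$, and then \eqref{eq:q}. Since $(z+a)^2=an$,
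\[
n\,\E\frac{z\ip Xu^2}{z+q(X)}\ge\frac{nz}{z+a+aw}\ge\frac{nz}{z+a}-\frac{nzaw}{(z+a)^2}=n-\sqrt{an}-zw .
\]
Subtracting $z(1-w)$ leaves $n-\sqrt{an}-z=(\sqrt n-\sqrt a)^2$, whatever the value of $w$. This is at least $(\sqrt n-\sqrt{\nu p})^2-2\eps\sigma$, which proves \eqref{eq:lower}.

\emph{Step 4: conclusion.}
The total failure probability is at most $\delta/2+5n^2(\delta/n)^4\le\delta$. Also, $n-(\sqrt n-\sqrt{\nu p})_+^2\le2\sigma\le\Delta$. Thus \eqref{eq:upper} and \eqref{eq:lower} together give $\|\bA^\top\bA-n\I\|\le(1+C\eps)\Delta$. Letting $\eps\downarrow0$ proves the claims for $\llo$, $\lup$ and $H^*$. The two forms of (a) are equivalent, as one sees by treating $n\le4\nu p$ and $n>4\nu p$ separately.
\end{proof}

\subsection{}
\begin{proof}[Proof of Theorem \ref{thm:tail}]
(a) We may assume $\eps\le1/4$. Constants $C,C_1$ depend on $\eps,\theta,K$. As in \citet{ALPT11}, we treat the large and the bounded values of $\ip{A_i}v^2$ separately. The sharp constant comes from Step 1.

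\emph{Step 1: groups of rows.}
For a nonempty $I\subset\{1,\dots,n\}$, let $\bA_I$ be the submatrix with rows in $I$, and put
\[
Y_I=\int_{S^{p-1}}\exp\Big\{\sum_{i\in I}|\ip{A_i}u/K|^\theta\Big\}\,du ,
\]
where $du$ is the uniform probability. Independence gives $\E Y_I\le2^{|I|}$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}/3$,
\begin{equation}\label{eq:YI}
Y_I\le e^t(8n)^{|I|}\qquad\text{for all nonempty }I .
\end{equation}

We bound $Y_I$ from below in two ways. Let $v_I$ be a top right singular vector of $\bA_I$. Since $\theta<2$,
\[
\sum_{i\in I}|\ip{A_i}u|^\theta\ge\|\bA_Iu\|_2^\theta\ge\|\bA_I\|^\theta|\ip u{v_I}|^\theta ,
\]
so $Y_I\ge\Phi_p(\|\bA_I\|^2)$. Next, fix any $v\in S^{p-1}$. The map $u\mapsto u'=2\ip uv v-u$ preserves $du$, and
\[
|\ip{A_i}u|^\theta+|\ip{A_i}{u'}|^\theta\ge|\ip uv\ip{A_i}v|^\theta .
\]
Averaging the integrand at $u$ and $u'$, and using convexity of the exponential, gives
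\[
Y_I\ge\Phi_p\Big(\Big\{\frac12\sum_{i\in I}|\ip{A_i}v|^\theta\Big\}^{2/\theta}\Big).
\]

Let $c=(1+\eps)^\alpha$ and $\lambda=\log(8C_cn)$, with $C_c$ from Lemma \ref{lem:rho}(b). That lemma gives $\Phi_p((1+\eps)\rho(p,t+j\lambda))\ge e^t(8n)^j$ for $j\ge1$. Let $Z_1^*\ge\dots\ge Z_n^*$ be the ordered values of $|\ip{A_i}v|$. Since $\Phi_p$ is strictly increasing, \eqref{eq:YI} implies, for all $v$ and $j$,
\begin{equation}\label{eq:order}
\sum_{i\le j}Z_i^{*2}\le(1+\eps)\rho(p,t+j\lambda),\qquad Z_j^{*2}\le(2/j)^{2/\theta}(1+\eps)\rho(p,t+j\lambda).
\end{equation}

\emph{Step 2: the large values.}
By the first part of \eqref{eq:order} and Lemma \ref{lem:rho}(a), the terms $Z_j^{*2}$ with $j\le\eps t/\lambda$ have sum at most $(1+\eps)^{1+2/\theta}\rho(p,t)$. For $j>\eps t/\lambda$ we have $t+j\lambda\le2j\lambda/\eps$. The second part of \eqref{eq:order} and Lemma \ref{lem:rho}(a) then give
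\[
Z_j^{*2}\le C_1\lambda^{2/\theta}+C_1p\,\lambda^{2/\theta-1}/j ,
\]
where we may take $C_1\ge K^2$. Put $\beta=C_1\lambda^{2/\theta}$. Since $\sum_{j\le n}1/j\le\lambda$, we obtain, for all $v\in S^{p-1}$,
\begin{equation}\label{eq:excess}
\sum_{i=1}^n(\ip{A_i}v^2-\beta)_+\le(1+\eps)^{1+2/\theta}\rho(p,t)+\beta p .
\end{equation}

\emph{Step 3: the bounded values.}
There is a set $\mathcal N\subset S^{p-1}$ with $|\mathcal N|\le(3/\eps)^p$ such that $\|S\|\le(1-2\eps)^{-1}\max_{v\in\mathcal N}|v^\top Sv|$ for every symmetric $S$ \citep[Lemmas 5.2 and 5.4]{Ver10}. By \eqref{eq:basic}, the r.v.s $\min(\ip{A_i}v^2,\beta)$ have variance at most $C$. By \eqref{eq:basic} and the Cauchy--Schwarz inequality, their means are within $Ce^{-\lambda/2}\le C/\sqrt n$ of $1$. Bernstein's inequality and a union bound give, with probability at least $1-2e^{-t}/3$,
\[
\max_{v\in\mathcal N}\Big|\sum_{i=1}^n\min(\ip{A_i}v^2,\beta)-n\Big|\le C\sqrt{n(p+t)}+C\beta(p+t).
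\]
Add \eqref{eq:excess} and use $\lambda\le C\log n$. This proves (a) with $(1-2\eps)^{-1}(1+\eps)^{1+2/\theta}$ in place of $1+\eps$, which suffices because $\eps$ is arbitrary.

\medskip
(b) Theorem \ref{thm:lower} gives $nH^*\ge\lup-n\ge(1-o(1))\rho$. By Lemma \ref{lem:rho}(a), $\rho\asymp(p+\ell)\ell^{2/\theta-1}$, so our assumption says that $\sqrt{n(p+\ell)}=o(\rho)$. For the upper bound it is enough to consider two kinds of subsequence.

If $\ell^{2+4/\theta}\le p$, then Theorem \ref{thm:main} applies, and $\Delta\sim\rho$ because $\sigma=o(\rho)$.

If $\ell^{2+4/\theta}>p$, then $\log n=\ell^{o(1)}$. Hence $t=\log(1/\delta)$ lies in $[1,\ell]$ for large $p$, and $(p+t)(\log n)^{2/\theta}=o(\rho)$. Part (a) gives $nH^*\le(1+\eps+o(1))\rho$ for every $\eps>0$.

Finally, if $n=O(p)$, the assumptions of (b) hold for every sequence $\delta_p$, because $\ell\ge\log p\to\infty$. This gives the uniformity in $\delta$.
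\end{proof}

\begin{thebibliography}{99}

\bibitem[Adamczak et~al.(2011)]{ALPT11}
Adamczak, R., Litvak, A.~E., Pajor, A. and Tomczak-Jaegermann, N. (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. \emph{C. R. Math.} 349, 195--200.

\bibitem[Bai and Yin(1993)]{BY93}
Bai, Z.~D. and Yin, Y.~Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} 21, 1275--1294.

\bibitem[Baik et~al.(2005)]{BBP05}
Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.

\bibitem[Bandeira et~al.(2023)]{BBvH23}
Bandeira, A.~S., Boedihardjo, M.~T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 419--487.

\bibitem[Batson et~al.(2012)]{BSS12}
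Batson, J., Spielman, D.~A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.

\bibitem[Benaych-Georges and Nadakuditi(2011)]{BN11}
Benaych-Georges, F. and Nadakuditi, R.~R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 494--521.

\bibitem[Bong and Kuchibhotla(2023)]{BK23}
Bong, H. and Kuchibhotla, A.~K. (2023). Tight concentration inequality for sub-Weibull random variables with generalized Bernstein Orlicz norm. arXiv:2302.03850.

\bibitem[Brailovskaya and van Handel(2024)]{BvH24}
Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 1734--1838.

\bibitem[Chafa\"{\i} and Tikhomirov(2018)]{CT18}
Chafa\"{\i}, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170, 847--889.

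\bibitem[Fan et~al.(2026)]{FMPW26}
Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

\bibitem[Gu\'edon et~al.(2017)]{GLPT17}
Gu\'edon, O., Litvak, A.~E., Pajor, A. and Tomczak-Jaegermann, N. (2017). On the interval of fluctuation of the singular values of random matrices. \emph{J. Eur. Math. Soc.} 19, 1469--1505.

\bibitem[Hsu et~al.(2012)]{HKZ12}
Hsu, D., Kakade, S.~M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, no.~52.

\bibitem[Kuchibhotla and Chakrabortty(2022)]{KC22}
Kuchibhotla, A.~K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. \emph{Inf. Inference} 11, 1389--1456.

\bibitem[Lehner(1999)]{Leh99}
Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121, 453--486.

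\bibitem[Silverstein(1985)]{Sil85}
Silverstein, J.~W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Ann. Probab.} 13, 1364--1368.

\bibitem[Srivastava and Vershynin(2013)]{SV13}
Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 3081--3111.

\bibitem[Tikhomirov(2018)]{Tik18}
Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.} 2018, 6254--6289.

\bibitem[Tropp(2011)]{Tro11}
Tropp, J.~A. (2011). Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 262--270.

\bibitem[Vershynin(2010)]{Ver10}
Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

\bibitem[Webb and Lynch-Davies(2027)]{WL27}
Webb, M. and Lynch-Davies, M. (2027). Sharp tail bounds for the extreme singular values of sub-Gaussian matrices. arXiv:2612.40048.

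\bibitem[Zhang and Wei(2021)]{ZW21}
Zhang, H. and Wei, H. (2021). Sharper sub-Weibull concentrations. arXiv:2102.02450.

\end{thebibliography}

\end{document}
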